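\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Short proofs on the conditioning and the spurious poles of Pad\'e approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckermann and Matos determined the forward and backward condition numbers of the real Pad\'e map at its points of continuity. They also proved that a nondegenerate rational function $r$ whose Sylvester-like matrix has a modest condition number $\kappa$ has neither Froissart doublets nor small residues in the closed unit disk. The same holds for functions close to $r$ in the chordal metric, provided that, for the residues, they obey the same degree bounds.

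We give short self-contained proofs of these theorems, with their original hypotheses and constants. The argument for spurious poles rests on an orthogonal projection and Parseval's identity, and needs no spherical derivative and no matrix perturbation theory. The method also allows us to replace $\kappa^2$ by $\kappa$, both in the hypothesis on residues and in the lower bound for the distance from $r$ to rational functions of lower numerator and denominator degree.
\end{abstract}

\noindent{\bf AMS Classification (2010):} 41A21, 65F22

\section{Introduction and statement of the main results}\label{sec1}

A Pad\'e approximant can have poles which correspond to no singularity of the function being approximated. In computations, such spurious poles are recognized by a nearby zero (a Froissart doublet) or by a small residue. Gonnet, G\"uttel and Trefethen \cite{GGT} proposed an SVD-based algorithm whose output, the robust Pad\'e approximant, was free of these defects in their experiments. Robust approximants can nevertheless have spurious poles \cite{BM,Ma}. Beckermann and Matos \cite{BM} showed that the condition number of a Sylvester-like matrix does control both defects, and they computed the sensitivity of an approximant to its data. Their work was continued with Labahn in \cite{BLM}.

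The purpose of this paper is to prove the main results of \cite{BM} more simply. Theorems~\ref{thm_cont}--\ref{thm_dist} below carry the same numbers as their counterparts there. We use no result of \cite{BM} or \cite{BLM}. The ideas that we take from these papers are listed in \S\ref{sec6}.

We fix integers $m,n\geq0$ and put $N=m+n+1$. Let $\PP$ be the space, of dimension $N+1$, of pairs of polynomials $y=(u,v)$ with $\deg u\leq m$ and $\deg v\leq n$. Let $\RR_{m,n}$ be the set of quotients $u/v$ of such pairs with $v\not\equiv0$. Polynomials and pairs are identified with their coefficient vectors, to which the Euclidean norm $\|\cdot\|$ and orthogonality refer. In contrast, $|y(z)|$ is the Euclidean norm of the value $y(z)\in\C^2$. For a matrix $A$ we write $\|A\|$ for the spectral norm, $A^\dagger$ for the pseudoinverse, and $\kappa(A)=\|A\|\,\|A^\dagger\|$. The closed unit disk is denoted by $\D$.

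\subsection{Degeneracy and three matrices}

A pair $x=(p,q)\in\PP$ with $q\not\equiv0$, or its quotient $p/q$, is \emph{nondegenerate} if $p$ and $q$ are coprime and at least one of $\deg p=m$, $\deg q=n$ holds. Given also $c=(c_0,\dots,c_{N-1})$ and $f(z)=\sum_{j<N}c_jz^j$, the matrices $S=S(x)$, $T=T(c)$ and $Q=Q(q)$ of \cite{BM} represent, in the basis of monomials, the maps
\[
 S(u,v)=qu-pv,\qquad T(u,v)=u-fv \bmod z^N,\qquad Qg=qg \bmod z^N ,
\]
where $(u,v)\in\PP$ and $\deg g<N$. Thus $S$ and $T$ are of size $N\times(N+1)$, and $Q$ is triangular of order $N$ with diagonal entries $q(0)$.

\subsection{Continuity and conditioning of the Pad\'e map}

We recall the definition of the $[m|n]$ Pad\'e approximant of $f$, see \cite[Chapter~1]{BGM}. All nonzero pairs in $\ker T(c)$ have the same quotient. Written in lowest terms as $p/q$, it satisfies $q(0)\neq0$. The \emph{real Pad\'e map} $F:\R^N\to\R^{N+1}$ sends $c$ to this coprime pair $(p,q)$, normalized by $\|F(c)\|=1$ and $q(0)>0$.

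The first statement goes back to Werner and Wuytack \cite{WW}, see also \cite{TG}. It is used without proof in \cite{BM}, and we include a proof.

\begin{theorem}\label{thm_cont}
If the real Pad\'e map $F$ is continuous at $c$, then $F(c)$ is nondegenerate. If $F(c)$ is nondegenerate, then $F$ is continuous in a neighborhood of $c$.
\end{theorem}

\begin{theorem}\label{thm_cond}
Let $F$ be continuous in a neighborhood of $c\in\R^N$, and write $F(c)=(p,q)$, $T=T(c)$, $Q=Q(q)$.
\begin{description}
\item[(a)] $F$ maps a neighborhood $\mathcal U$ of $c$ diffeomorphically onto a neighborhood $\mathcal V$ of $F(c)$ in the unit sphere of $\R^{N+1}$, and its Jacobian is $J_F(c)=T^\dagger Q$.
\item[(b)] If $\wt y\in\R^{N+1}$ is close enough to $F(c)$, then $\wt y/\|\wt y\|$ lies in $\mathcal V$ and is the point of $F(\R^N)$ nearest to $\wt y$.
\item[(c)] For the forward condition number we have
\[
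 \limsup_{\wt c\to c}\frac{\|F(\wt c)-F(c)\|}{\|\wt c-c\|}=\|T^\dagger Q\| .
\]
\item[(d)] For the backward condition number we have
\[
 \limsup_{\wt y\to F(c)}
 \frac{\inf\{\|\wt c-c\|:F(\wt c)=\wt y/\|\wt y\|\}}{\|\wt y-F(c)\|}
 =\|J_F(c)^\dagger\|=\|Q^{-1}T\| .
\]
\end{description}
\end{theorem}

The scaling $\|c\|=1$ assumed in \cite{BM} makes these absolute condition numbers equal to the relative ones. It is not needed for the proof.

\subsection{Well-conditioned rational functions and spurious poles}

In this subsection coefficients may be complex. We use the chordal metric on the Riemann sphere, and its uniform version for functions meromorphic on a compact set $K$:
\[
 \chi(a,b)=\frac{|a-b|}{\sqrt{1+|a|^2}\sqrt{1+|b|^2}},\qquad
 \chi_K(r,\wt r)=\max_{z\in K}\chi(r(z),\wt r(z)).
\]
The theorem of \cite{BM} on spurious poles reads as follows.

\begin{theorem}\label{thm_poles}
Let $r=p/q\in\RR_{m,n}$ be nondegenerate, and let $\kappa=\kappa(S)$.
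\begin{description}
\item[(a)] If $\wt r$ is meromorphic on $\D$ and $\chi_\D(r,\wt r)\leq1/3$, then every zero $\zeta\in\D$ and every pole $\tau\in\D$ of $\wt r$ satisfy
\[
 |\zeta-\tau|\geq\frac1{3\sqrt2\,N^{3/2}\kappa}.
\]
\item[(b)] If $\wt r\in\RR_{m,n}$ and $2N^2\kappa^2\chi_\D(r,\wt r)\leq1/3$, then the residue $\alpha$ of $\wt r$ at any simple pole in $\D$ satisfies
\[
 |\alpha|\geq\frac1{(2N)^{3/2}\kappa}.
\]
\end{description}
\end{theorem}

In \cite{BM}, part (b) is obtained by comparing two metrics on $\RR_{m,n}$, bounding the condition number of the Sylvester-like matrix of $\wt r$ with a Neumann series, and estimating the spherical derivative of $\wt r$. Here we project the coefficient vector of $\wt r$ onto that of $r$ and evaluate at the pole. No matrix attached to $\wt r$ occurs.

The same method gives two sharper results. Put
\[
 \mu=\Bigl(\frac{\min\{m,n\}+1}{N}\Bigr)^{1/2},
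\]
so that $\mu\geq1/\sqrt N$ in general and $\mu>1/\sqrt2$ for $m=n$.

\begin{theorem}\label{thm_dist}
Let $r=p/q\in\RR_{m,n}$ be nondegenerate and $\kappa=\kappa(S)$. Then $\chi_{\partial\D}(r,\wt r)\geq\mu/\kappa$ for every $\wt r\in\RR_{m-1,n-1}$.
\end{theorem}

This contains the bound $\chi_\D(r,\wt r)\geq1/(2N^2\kappa^2)$ of \cite[Theorem~1.4]{BM}. It also confirms the expectation expressed there that the first power of $\kappa$ should suffice. The square can be removed from Theorem~\ref{thm_poles}(b) as well.

\begin{theorem}\label{thm_linear}
Let $r=p/q\in\RR_{m,n}$ be nondegenerate and $\kappa=\kappa(S)$. For every $\wt r\in\RR_{m,n}$, the residue $\alpha$ of $\wt r$ at any simple pole in $\D$ satisfies
\[
 |\alpha|\geq\frac1N\Bigl(\frac\mu\kappa-\chi_{\partial\D}(r,\wt r)\Bigr).
\]
In particular, $2\sqrt N\,\kappa\,\chi_{\partial\D}(r,\wt r)\leq1$ implies $|\alpha|\geq1/(2N^{3/2}\kappa)$.
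\end{theorem}

An example in \S\ref{sec2} shows how much room is left in the last two statements. Theorems~\ref{thm_cont} and~\ref{thm_cond} are proved in \S\ref{sec3}, and Theorems~\ref{thm_poles} and~\ref{thm_dist} in \S\ref{sec4}. The proof of Theorem~\ref{thm_linear} in \S\ref{sec5} is not needed for any of these. We compare with earlier work in \S\ref{sec6} and conclude in \S\ref{sec7}.

\section{An explicit example}\label{sec2}

Let $m,n\geq1$, $0<\eta\leq1$, and $(p,q)=(1,\eta z^n)$. The rows of the matrix of $S(u,v)=\eta z^nu-v$ are orthogonal, with norms $1$, $\sqrt{1+\eta^2}$ and $\eta$. Hence $\kappa=\sqrt{1+\eta^2}/\eta$, and $\chi(r(z),\infty)\leq1/\kappa$ on $\D$. Consider
\[
 \wt r(z)=-L+\frac t{z-1},\qquad L>0,\quad t\geq0 .
\]
Since $1/(z-1)$ has negative real part on $\D\setminus\{1\}$, we have $|\wt r|\geq L$ on $\D$, and so $\chi_\D(r,\wt r)\leq1/\kappa+1/L$.

For $t=0$ the function $\wt r$ belongs to $\RR_{m-1,n-1}$. For $t>0$ it belongs to $\RR_{m,n}$ and has the arbitrarily small residue $t$ at $z=1$. Letting $L\to\infty$, we see that $\mu/\kappa$ cannot be replaced by a number larger than $1/\kappa$ in Theorem~\ref{thm_dist} or Theorem~\ref{thm_linear}, even if distances are measured on the whole disk. For $m=n$ this threshold is therefore optimal up to a factor $\sqrt2$.

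\section{Conditioning of the Pad\'e map and proofs of Theorems~\ref{thm_cont} and~\ref{thm_cond}}\label{sec3}

We begin with a classical fact, which is also used in \S\ref{sec4}.

\begin{lemma}\label{lem_kernel}
A pair $x=(p,q)\in\PP$ with $q\not\equiv0$ is nondegenerate if and only if $\ker S=\C x$, that is, if and only if $S$ has rank $N$.
\end{lemma}

\begin{proof}
Let $x_0$ be the pair $x$ with its greatest common divisor cancelled. The solutions of $qu=pv$ are the polynomial multiples of $x_0$. If $x$ is nondegenerate, only the constant multiples lie in $\PP$. Otherwise both $x_0$ and $zx_0$ do.
\end{proof}

In the rest of this section all coefficients are real. For $y=(u,v)\in\PP$ with $v(0)\neq0$, let $G(y)\in\R^N$ consist of the first $N$ Taylor coefficients of $u/v$. The map $G$ is smooth and depends only on the quotient $u/v$. The relation $u-fv=v\,(u/v-f)$ gives
\begin{equation}\label{identity}
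 T(c)\,y=Q(v)\,\bigl(G(y)-c\bigr)\qquad\text{for all }c\in\R^N .
\end{equation}
Let $\Omega$ be the set of nondegenerate pairs $y=(u,v)$ with $\|y\|=1$ and $v(0)>0$. By Lemma~\ref{lem_kernel}, it is open in the unit sphere.

\begin{lemma}\label{lem_inverse}
For $y\in\Omega$ and $c\in\R^N$ we have $F(c)=y$ if and only if $c=G(y)$. The set $G(\Omega)$ is open, and $F:G(\Omega)\to\Omega$ is a diffeomorphism. At corresponding points, $J_G(y)=Q^{-1}T$ and $J_F(c)=T^\dagger Q$.
\end{lemma}

\begin{proof}
If $c=G(y)$, then $T(c)y=0$ by \eqref{identity}. As $y$ is coprime and normalized, $F(c)=y$. Conversely, let $F(c)=y$. The nonzero elements of $\ker T(c)$ have the same quotient as $y$, so they are scalar multiples of $y$ by Lemma~\ref{lem_kernel}. Hence $\ker T(c)=\R y$, and $c=G(y)$ by \eqref{identity}.

For such $c$ and $y$, and for $\wt y=(\wt u,\wt v)$ near $y$, identity \eqref{identity} becomes
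\[
 G(\wt y)-G(y)=Q(\wt v)^{-1}\,T\,(\wt y-y),
\]
so $J_G(y)=Q^{-1}T$. Since $\ker T=\R y$, this matrix maps the tangent space $y^\perp$ of the sphere bijectively onto $\R^N$, with inverse $T^\dagger Q$. By the inverse function theorem, $G|_\Omega$ is a local diffeomorphism. It is injective with inverse $F$, and the remaining assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cont}]
The second assertion is contained in Lemma~\ref{lem_inverse}. For the first, let $F$ be continuous at $c$, and put $y=F(c)$.

We claim that $G(y)=c$. Let $c^t$ arise from $c$ by adding $t$ to $c_m$. The matrix $(c^t_{m+i-j})_{i,j=1}^n$, where entries of negative index are zero, depends on $t$ only through a shift of its diagonal. It is thus invertible for small $t\neq0$, and then every nonzero $(u,v)\in\ker T(c^t)$ has $v(0)\neq0$. By \eqref{identity}, $G(F(c^t))=G(u,v)=c^t$. The claim follows as $t\to0$.

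Suppose now that the coprime pair $y$ is degenerate. Then $(u,v)=(1+z)y$ lies in $\PP$. The pair $y^t=(u+tz^m,v)$ is nondegenerate for small $t\neq0$, because its first component has degree $m$, and each root of $v$, being nonzero, is a root of that component for only one $t$. Hence $F(G(y^t))=y^t/\|y^t\|$ by Lemma~\ref{lem_inverse}. As $t\to0$, the argument $G(y^t)$ tends to $G(y)=c$, while the value tends to $(1+z)y/\|(1+z)y\|\neq y$. This contradicts continuity at $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cond}]
By Theorem~\ref{thm_cont}, $F(c)\in\Omega$. Lemma~\ref{lem_inverse} gives (a) with $\mathcal U=G(\Omega)$ and $\mathcal V=\Omega$. It also gives (c), since the upper limit there is the norm of the Jacobian.

For $\wt y$ near $F(c)$, the point of the sphere nearest to $\wt y$ is $\wt y/\|\wt y\|$, and it lies in $\Omega$. Since $F(\R^N)$ contains $\Omega$ and is contained in the sphere, we obtain (b).

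By Lemma~\ref{lem_inverse}, the only solution in $\R^N$ of $F(\wt c)=\wt y/\|\wt y\|$ is $\wt c=G(\wt y)$. The upper limit in (d) therefore equals $\|J_G(F(c))\|=\|Q^{-1}T\|$. Finally, $Q^{-1}T$ is the pseudoinverse of $T^\dagger Q$, because their two products are $I$ and the orthogonal projector $T^\dagger T$.
\end{proof}

\section{Proofs of Theorems~\ref{thm_poles} and~\ref{thm_dist}}\label{sec4}

Let $x=(p,q)$ be nondegenerate and scaled so that $\|x\|=1$, which does not change $\kappa$. Let $\sigma>0$ be the $N$th singular value of $S$, and $M=\max_{|z|=1}|x(z)|$. Among the columns of $S$ there are vectors of norms $\|p\|$ and $\|q\|$, so
\begin{equation}\label{sigma}
 \sigma=\|S\|/\kappa\geq1/(\sqrt2\,\kappa).
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
 |y(z)|\leq\sqrt N\,\|y\|,\qquad |y'(z)|\leq N^{3/2}\|y\|\qquad(y\in\PP,\ z\in\D),
\end{equation}
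and in particular $M\leq\sqrt N$. For $a,b\in\C^2$ put $[a,b]=a_2b_1-a_1b_2$. Then $(Sy)(z)=[x(z),y(z)]$, and for nonzero $a,b$ the definition of $\chi$ says that
\begin{equation}\label{bracket}
 \bigl|[a,b]\bigr|=\chi(a_1/a_2,\,b_1/b_2)\,|a|\,|b|\leq|a|\,|b| .
\end{equation}

\begin{lemma}\label{lem_two}
\begin{description}
\item[(i)] We have $|x(z)|\geq\sigma$ for all $z\in\C$.
\item[(ii)] Let $y\in\PP$ have the quotient $\wt r$, and write $y=\beta x+e$ with $\beta\in\C$ and $e\perp x$. Then $\sigma\|e\|\leq M\,\chi_{\partial\D}(r,\wt r)\,\|y\|$.
\end{description}
\end{lemma}

\begin{proof}
For the row vector $\ell=(1,z,\dots,z^{N-1})$ we have
\begin{equation}\label{row}
 \ell S=\bigl(q(z)\,(1,z,\dots,z^m),\ -p(z)\,(1,z,\dots,z^n)\bigr).
\end{equation}
Hence $\sigma\|\ell\|\leq\|\ell S\|\leq|x(z)|\,\|\ell\|$, which is (i). Since $\ker S=\C x$, we have $\sigma\|e\|\leq\|Se\|=\|Sy\|$. By \eqref{bracket}, $|(Sy)(z)|\leq M\chi_{\partial\D}(r,\wt r)\,|y(z)|$ on the unit circle, and Parseval's identity yields (ii).
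\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poles}(a)]
By \eqref{bracket}, \eqref{CS} and Lemma~\ref{lem_two}(i),
\[
 \chi(r(\zeta),r(\tau))
 =\frac{\bigl|[x(\zeta),\,x(\tau)-x(\zeta)]\bigr|}{|x(\zeta)|\,|x(\tau)|}
 \leq\frac{|x(\tau)-x(\zeta)|}{|x(\tau)|}
 \leq\frac{N^{3/2}}\sigma\,|\tau-\zeta| .
\]
Since $\chi(\wt r(\zeta),\wt r(\tau))=\chi(0,\infty)=1$, the triangle inequality shows that the left-hand side is at least $1-2\chi_\D(r,\wt r)\geq1/3$. Now apply \eqref{sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poles}(b)]
Let $\tau$ be the pole, whose existence forces $N\geq2$, and put $\varepsilon=\chi_\D(r,\wt r)$. Represent $\wt r$ by a coprime pair $y=(u,v)$ of norm $1$, and write $y=\beta x+e$ with $e\perp x$. Then $|\beta|\geq1-\|e\|$, and Lemma~\ref{lem_two} gives $\|e\|\leq\sqrt N\varepsilon/\sigma$ and $\sigma\leq M\leq\sqrt N$. As $v(\tau)=0$, evaluation at $\tau$ yields
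\[
 |u(\tau)|=|y(\tau)|\geq(1-\|e\|)\,\sigma-\sqrt N\,\|e\|
 \geq\sigma-2\sqrt N\,\|e\|
 \geq\sigma\Bigl(1-\frac{2N\varepsilon}{\sigma^2}\Bigr).
\]
By \eqref{sigma} and the hypothesis, $2N\varepsilon/\sigma^2\leq4N\kappa^2\varepsilon\leq2/(3N)\leq1/3$. Since $|v'(\tau)|\leq N^{3/2}$ by \eqref{CS},
\[
 |\alpha|=\frac{|u(\tau)|}{|v'(\tau)|}\geq\frac{2\sigma}{3N^{3/2}}
 \geq\frac{\sqrt2}{3N^{3/2}\kappa}>\frac1{(2N)^{3/2}\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_dist}]
For $|z|=1$, relation \eqref{row} gives $(\min\{m,n\}+1)\,|x(z)|^2\leq\|\ell S\|^2\leq N\|S\|^2$. Thus $\mu M\leq\|S\|$, that is,
\begin{equation}\label{mu}
 \sigma/M\geq\mu/\kappa .
\end{equation}
Let $y_0$ be a coprime pair representing $\wt r\in\RR_{m-1,n-1}$. Then $y_0$ and $zy_0$ are independent elements of $\PP$, so some nonzero combination $y=(a+bz)y_0$ is orthogonal to $x$. It still represents $\wt r$, and Lemma~\ref{lem_two}(ii) with $e=y$ gives $\chi_{\partial\D}(r,\wt r)\geq\sigma/M$.
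\end{proof}

\section{Residues under a weaker hypothesis and proof of Theorem~\ref{thm_linear}}\label{sec5}

We keep the notation of \S\ref{sec4}. In the last proof, a second pair with the same quotient as $y_0$ allowed us to reach $x^\perp$. At a pole with a small residue, a difference quotient can take the place of this second pair.

\begin{proof}[Proof of Theorem~\ref{thm_linear}]
Put $\varepsilon=\chi_{\partial\D}(r,\wt r)$. By \eqref{mu} it is enough to show that $N|\alpha|\geq\sigma/M-\varepsilon$, and we may assume that $\varepsilon<\sigma/M$. Let $\tau$ be the pole, and let $y=(u,v)$ be a coprime pair representing $\wt r$. By Lemma~\ref{lem_two}(ii), $y$ is not orthogonal to $x$. We can therefore choose $\beta\in\C$ such that the pair $e\in\PP$ defined by
\[
 e(z)=\frac{y(z)-y(\tau)}{z-\tau}-\beta\,y(z)
\]
is orthogonal to $x$. The second component of $e(\tau)$ is $v'(\tau)$, so \eqref{CS} gives
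\begin{equation}\label{lin1}
 |v'(\tau)|\leq\sqrt N\,\|e\| .
\end{equation}

Let $|z|=1$ and $z\neq\tau$. Split $e(z)\in\C^2$ into a multiple of $y(z)$ and a vector orthogonal to $y(z)$. The first part has norm at most $|e(z)|$. By the definition of $e$, the second has norm at most $|y(\tau)|/|z-\tau|=|u(\tau)|/|z-\tau|$. Applying \eqref{bracket} to both parts, we find
\begin{equation}\label{lin2}
 |(Se)(z)|\leq M\Bigl(\varepsilon\,|e(z)|+\frac{|u(\tau)|}{|z-\tau|}\Bigr).
\end{equation}

Choose $\omega$ with $|\omega|=1$ and $|\omega-\tau^N|\geq1$, and take the quadratic mean of \eqref{lin2} over the $N$ roots of $z^N=\omega$. For a polynomial of degree less than $N$, this mean equals the norm of the coefficient vector. At these roots,
\[
 \frac1{z-\tau}=\frac1{\omega-\tau^N}\sum_{k=0}^{N-1}\tau^{N-1-k}z^k ,
\]
so the quadratic mean of $1/|z-\tau|$ is at most $\sqrt N$. Consequently,
\[
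 \sigma\|e\|\leq\|Se\|\leq M\bigl(\varepsilon\|e\|+\sqrt N\,|u(\tau)|\bigr).
\]
Together with \eqref{lin1}, this gives $(\sigma/M-\varepsilon)\,|v'(\tau)|\leq N|u(\tau)|$, as required. The last assertion of the theorem follows from $\mu\geq1/\sqrt N$.
\end{proof}

\section{Related results}\label{sec6}

\subsection{The proofs of Beckermann and Matos}

The map $G$, its Jacobian, and the idea of inverting it come from \cite[\S3]{BM}, where the implicit function theorem is applied to a bordered system and the inverse is computed by blocks. Restricting $G$ to $\Omega$ removes this computation. It also shows that the preimage in Theorem~\ref{thm_cond}(d) is unique in all of $\R^N$.

Lemma~\ref{lem_two}(i), with the same argument, occurs in the proof of \cite[Theorem~4.1]{BM}, and has a $1$-norm predecessor in \cite{BL}. Lemma~\ref{lem_two}(ii) is a variant of one inequality of that theorem. It is shorter to prove because we project orthogonally instead of optimizing a phase, and because Parseval's identity absorbs the factor $|y(z)|$. Sampling at roots of unity, as in \S\ref{sec5}, is also used there, and the final triangle inequality for Theorem~\ref{thm_poles}(a) is that of \cite{BM}. We do not need the formula for the resultant, the spherical derivative and its path integral, the Neumann series of \cite[Lemma~5.1]{BM}, or the Eckart--Young theorem.

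\subsection{Numerical coprimeness}

Beckermann, Labahn and Matos \cite{BLM} bound doublets and residues in terms of a coprimeness parameter and of the spherical derivative. These indicators can be sharper than $\kappa$, and we do not improve on them. Their Theorem~2.5 estimates difference quotients of $p$ and $q$, as we do for Theorem~\ref{thm_poles}(a). Their Theorem~2.6(b) controls the values of a perturbed pair by the triangle inequality, as we do for Theorem~\ref{thm_poles}(b). In Theorem~2.6 the perturbation is measured in the coefficients, so that a chordal hypothesis first has to be converted by \cite[Theorem~4.1]{BM}.

\subsection{Distance to functions of lower degree}

For two consecutive Pad\'e approximants on a diagonal, a bound that is linear in the condition number of the square Sylvester matrix is given in \cite[Corollary~6.3]{BM}. The dimension count in our proof of Theorem~\ref{thm_dist} is the standard one behind the Courant--Fischer principle. Lower bounds by singular values for approximation of lower degree are familiar in other settings. For instance, Georgiou and Smith \cite{GS} obtain them for the gap metric, using Hankel operators. We have not found Theorems~\ref{thm_dist} and~\ref{thm_linear} in the literature.

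\section{Conclusions}\label{sec7}

The conditioning of the real Pad\'e map at nondegenerate approximants follows from the identity \eqref{identity} and the inverse function theorem. For a nondegenerate rational function, the bounds of \cite{BM} on spurious poles follow from the two inequalities of Lemma~\ref{lem_two}. Testing $S$ on a well-chosen vector orthogonal to its kernel then lowers $\kappa^2$ to $\kappa$, and by \S\ref{sec2} this exponent cannot be lowered further. We have not determined the best dependence on $m$ and $n$ in the bounds for doublets and residues.

\end{document}
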